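# Nearest neighbors for Gaussian curves: The best possible distance and the role of the prior probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much the $k$-nearest neighbors ($k$-NN) classifier can gain from the choice of the distance, including any fixed preliminary smoothing, when two Gaussian processes differ by a trend of Sobolev smoothness $s>1/2$.

First, for unequal prior probabilities, we prove that no distance and no value of $k$, chosen before seeing the sample, give a worst-case excess risk of smaller order than $(\log n)^{-2s}$. Other classifiers attain polynomial rates in the same problem. We find the exact constant and construct metrics that attain it.

Second, we determine the best rate when the priors approach $1/2$ at any speed. For equal priors the obstruction disappears: a truncated Euclidean distance, with $k$ proportional to $n$, attains the minimax rate over all classifiers. The results apply in particular to processes with triangular covariance functions.

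*Key words and phrases.* Supervised classification, functional data, nearest neighbors, semi-metrics, lower bounds, class imbalance.

*AMS subject classification.* Primary 62H30; secondary 62G20.

## 1. Introduction

### *1.1 Some background on the functional $k$-NN rule*

A curve $X$ carries a label $Y\in\{0,1\}$, which must be predicted from $n$ independent copies of $(X,Y)$. The $k$-NN classifier $g_n$ ranks the training curves by their distance $D(x,\cdot)$ to a new curve $x$, and returns 1 if more than half of the first $k$ have label 1. Its excess risk is the amount by which its error probability exceeds that of the Bayes rule $g^*=\mathbb 1_{\{\eta>1/2\}}$, where $\eta(x)=E(Y|X=x)$.

In $\mathbb R^d$ the excess risk tends to zero whenever $k\to\infty$ and $k/n\to0$ (Stone 1977). In function spaces this can fail (Cérou and Guyader 2006). Baíllo and Cuevas (2008) proved consistency, in the supremum norm, for a family of Gaussian processes with triangular covariances, and proposed $k$-NN as a benchmark for functional classification; see also Baíllo et al. (2011). In their experiments the performance depended on the norm and improved when irregular curves were smoothed. The choice of a suitable semi-metric is also central in Ferraty and Vieu (2006).

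Less is known about rates. Exact expansions of the excess risk exist for a given distance in fixed dimension (Hall et al. 2008, Samworth 2012). In large nonparametric models for functional data every procedure has a logarithmic rate (Meister 2016). Gaussian models, by contrast, admit plug-in rules with polynomial rates (Gadat et al. 2020, Meng and Reiß 2026).

The closest earlier work is that of Gadat et al. (2020), on Brownian motions with trends and equal priors. They obtain a logarithmic lower bound for one version of $k$-NN, which uses the Euclidean distance between the first $d$ coefficients and $k=\lfloor n^{4/(4+d)}\rfloor$. This leaves open what other distances, or other values of $k$, can achieve.

### *1.2 The purpose and plan of this paper*

We optimize over all distances and all $k$. As an example, consider a Brownian motion on $[0,1]$ against a Brownian motion with trend $m$, where $m(0)=0$ and $\int (m'')^2\le R^2$. Let $p=P\{Y=0\}$ and $\tau=\log\{p/(1-p)\}$. For fixed $p\ne1/2$, the smallest worst-case excess risk of a $k$-NN rule is asymptotic to
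$$\frac{K(p)\,R^2}{72\,\pi^2\,|\tau|\,(\log n)^2},$$
with $K(p)$ given in (2) below. For $p=1/2$ it has order $n^{-1/3}$.

The idea behind this difference is as follows. Take the trends $m(t)=\theta t$, and let $Z$ be a Brownian path conditioned to lie in the neighborhood of $x$. The vote must be tied where the Bayes rule is undecided, that is, at both roots $\theta$ of $\theta x(1)-\theta^2/2=\tau$. This says that the convex function $\theta\mapsto Ee^{\theta(Z(1)-x(1))}$ equals 1 at both roots. It also equals 1 at $\theta=0$.

If $\tau\neq0$, these are three distinct points, which forces $Z(1)=x(1)$. This fixes the scale on which the vote reproduces the log-likelihood ratio. The mean of the neighborhood must then follow $x$ in the other coordinates too, and a set of mass $1/n$ can do so in only $O(\log n)$ of them. If $\tau=0$, two of the three points coincide, and a very small multiple of the log-likelihood ratio suffices.

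Section 2 contains the results and their proofs. Section 3 compares them with those for other procedures.

## 2. On the best possible distance for the $k$-NN classifier

### *2.1 The model and two auxiliary results*

Let $\xi$ be a centered Gaussian process with paths in $\mathcal F=C[0,1]$, and let $(e_j)_{j\ge1}$ be an orthonormal basis of its Cameron–Martin space. We identify the trend $\sum\theta_je_j$ with $\theta\in\ell^2$, and write $\mu_\theta$ for the law of $\xi+\theta$. By the Cameron–Martin theorem (Bogachev 1998, Ch. 2), there are measurable coordinates $x\mapsto x_j$ which are independent $N(\theta_j,1)$ under $\mu_\theta$, and
$$\frac{d\mu_\theta}{d\mu_0}=e^{\ell_\theta},\qquad \ell_\theta(x)=\langle\theta,x\rangle-\tfrac12|\theta|^2 .$$

The laws of $X|Y=0$ and $X|Y=1$ are $\mu_0$ and $\mu_\theta$. Put $q=1-p$ and $\tau=\log(p/q)$, so that the Bayes rule is $g^*_\theta=\mathbb 1_{\{\ell_\theta>\tau\}}$. The trend belongs to
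$$\Theta=\Big\{\theta:\sum_j a_j^2\theta_j^2\le R^2\Big\},\qquad 0=a_1\le a_2\le\cdots,\quad a_j\sim\gamma j^s,$$
where $R,\gamma>0$ and $s>1/2$. In the example of Section 1.2, the condition $a_1=0$ expresses that linear trends are unrestricted.

A *dissimilarity* is any Borel function $D:\mathcal F\times\mathcal F\to\mathbb R$. Ties in $D$ are broken by independent uniform variables. The excess risk of the corresponding $k$-NN rule is (Devroye et al. 1996, Th. 2.2)
$$\mathcal E_n(D,k,\theta)=E\big[|2\eta(X)-1|\mathbb 1_{\{g_n(X)\ne g^*_\theta(X)\}}\big]=\int p\,|e^{\ell_\theta(x)-\tau}-1|\,P\{g_n(x)\ne g_\theta^*(x)\}\,d\mu_0(x).\tag{1}$$
Note that $|2\eta-1|\le|\ell_\theta-\tau|$. Our object of study is
$$\mathcal R_n(p)=\inf_{D}\ \min_{1\le k\le n}\ \sup_{\theta\in\Theta}\mathcal E_n(D,k,\theta).$$
Thus $D$ and $k$ may depend on $n$, $p$, $\Theta$ and the covariance, but not on the sample.

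We write $L=\log n$ and $\mu(w)=\int w\,d\mu$. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Once a dimension $d$ is chosen, $x'=(x_1,\dots,x_d)$ and $x''=(x_j)_{j>d}$. The positive constants $c,C$ may change from line to line.

The first lemma develops the classical description of the vote through the order statistics of each class (Fukunaga 1990, Ch. 7).

**Lemma 1:** *Fix $n,p,D,k$. There are an event $\mathcal A$ determined by the labels, a random variable $U$, and random functions $w=w_x:\mathcal F\to[0,1]$, none depending on $\theta$, with the following property. For all $x$ and $\theta$, $g_n(x)$ has the law of a variable $h_\theta(x)$ which does not depend on $\theta$ outside $\mathcal A$ and satisfies*
$$h_\theta(x)=\mathbb 1_{\{\mu_\theta(w)\ge U\}}\quad\text{on }\mathcal A .$$
*Moreover, with $W=\mu_0(w)$:*

**a)** *$P\{\mathcal A,\ \log(U/W)-\tau\in B\}\le P\{V_k\in B\}$ for all Borel sets $B$. Here the law of $V_k$ depends only on $k$, its density is at most $\sqrt k$, and the family $(\sqrt k\,V_k)_{k\geq1}$ is tight.*

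**b)** *$P\{\mathcal A,\ W<\delta k/n\}\le2\delta$ for all $\delta>0$.*

**c)** *Given the labels, $U$ is independent of $w$. If each label occurs at least $2k$ times, then $\mathcal A$ holds and $\log U$ has conditional density at most $\sqrt k$.*

**Proof:** Let $n_0,n_1$ be the class sizes, $j_1=\lfloor k/2\rfloor+1$, $j_0=k+1-j_1$ and $\mathcal A=\{n_0\ge j_0,\ n_1\ge j_1\}$. Outside $\mathcal A$ the class sizes decide the vote. On $\mathcal A$, we have $g_n(x)=1$ exactly when at least $j_1$ curves of class 1 precede the $j_0$-th curve of class 0.

Let $w(z)$ be the probability that $z$, with a fresh tie-breaking variable, precedes that curve. Given the labels and the data of class 0, the number of class 1 curves preceding it is binomial with parameters $n_1$ and $\mu_\theta(w)$. We may therefore take for $U$ the $j_1$-th smallest of $n_1$ new independent uniform variables.

By the probability integral transform, given the labels, $W$ is distributed as the $j_0$-th smallest of $n_0$ uniform variables. Hence $(W,U)$ can be read from $n$ uniform points with independent labels. The event in (b) requires $j_0\ge k/2$ of these points to lie in $[0,\delta k/n]$, so (b) follows from Markov's inequality.

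Represent the ordered points as the first $n$ arrivals of a unit Poisson process, divided by the next arrival. The labels split this process into independent processes of rates $p$ and $q$. On $\mathcal A$ we get $U/W=(p/q)G_1/G_0$, with independent $G_i\sim\mathrm{Gamma}(j_i,1)$. Take $V_k=\log(G_1/G_0)$. The density of $\log G_1$ is at most $j_1^{j_1}e^{-j_1}/\Gamma(j_1)\le\sqrt k$, and tightness follows from the central limit theorem. This proves (a).

Finally, the conditional density of $\log U$ at $\log y$ is $j_1\binom{n_1}{j_1}y^{j_1}(1-y)^{n_1-j_1}$. It is largest at $y=j_1/n_1$, and Stirling's formula gives (c). $\Box$

Part (a) of the next lemma is the Gaussian form of the well-known level-one inequality (see O'Donnell 2014, Ch. 5).

**Lemma 2:** *Let $\nu$ be a probability measure on $\mathbb R^d$ whose density with respect to $N(0,I_d)$ is at most $e^\Lambda$.*

**a)** *Its mean $b$ satisfies $|b|^2\le2\Lambda$.*

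**b)** *If $\zeta$ has independent symmetric coordinates bounded by $B/\sqrt d$, and $2B^2\le d$, then*
$$E\int e^{|\langle\zeta,z\rangle|}d\nu(z)\le2\exp\{B^2(1+2\Lambda/d)\}.$$

**Proof:** Jensen's inequality gives $e^{|b|^2}\le\int e^{\langle b,z\rangle}d\nu\le e^{\Lambda+|b|^2/2}$, which is (a). For (b), we have $Ee^{|\langle\zeta,z\rangle|}\le2(e^{|z|^2/4})^{2B^2/d}$ and $\int e^{|z|^2/4}d\nu\le2^{d/2}e^\Lambda$. Apply Jensen's inequality once more. $\Box$

### *2.2 Unequal prior probabilities*

Define
$$K(p)=p\,\max_{r>0}\frac1r\,\phi\Big(\frac1r+\frac{\tau r}2\Big)=\left[\frac{pq}{4\pi}\big(1+\sqrt{1+\tau^2}\big)e^{-\sqrt{1+\tau^2}}\right]^{1/2}.\tag{2}$$
The maximum is attained at $r^2=2/(1+\sqrt{1+\tau^2})$, where $|\tau|r^2<2$. Define also
$$\varepsilon=\varepsilon_n=\frac1\gamma\left(\frac{s^2}{(s+1)(2s+1)\log n}\right)^{s}.$$
For bounded, piecewise continuous $f$ with compact support, Riemann sums give
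$$\sum_jf(\varepsilon a_j)=(\gamma\varepsilon)^{-1/s}\Big\{\int_0^\infty f(y^s)\,dy+o(1)\Big\}.$$
In particular,
$$\sum_j(1-\varepsilon a_j)_+^2\sim2L.\tag{3}$$

**Theorem 1:** *Let $p=p_n$ stay in a compact subset of $(0,1)$, and assume that $|\tau|(\log n)^s\to\infty$. This includes every fixed $p\ne1/2$. Then*
$$\mathcal R_n(p)=(1+o(1))\,\frac{K(p)\,R^2\,\varepsilon_n^2}{2|\tau|}.$$
*The same holds when the infimum is restricted to metrics on $\mathcal F$.*

The weights $(1-\varepsilon a_j)_+$ and the variance profile of the prior used below are borrowed from Pinsker (1980). Here the constraint on the weights comes from Lemma 2(a), rather than from an estimation variance.

**Proof: a) The lower bound.** Take any sequence $(D_n,k_n)$, and any subsequence along which
$$|\tau_n|\,\varepsilon^{-2}\sup_{\theta\in\Theta}\mathcal E_n(D_n,k_n,\theta)\to\mathcal L<\infty,\qquad p_n\to p_*,\qquad \tau_n\to\tau_*,$$
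and $\tau_n$ has constant sign. It suffices to show that $\mathcal L\ge K(p_*)R^2/2$, and we may pass to further subsequences. Realize the objects of Lemma 1, for all $n$, on one probability space, together with an independent $x\sim\mu_0$.

Put $y(r)=1/r+\tau_*r/2$. Fix a small open interval $I$ around the maximizer in (2) for $p_*$, such that $r>0$ and $|\tau_*|r^2<2$ on its closure. On $I$, the function $y$ is positive and strictly decreasing.

We work on the event that $x_1=y(r_0)$ for some $r_0\in I$. The roots of $tx_1-t^2/2=\tau_*$ are then
$$t_-=\tau_*r_0<t_+=2/r_0 .$$
For large $n$, let $t_n$ be the smaller root of $tx_1-t^2/2=\tau_n$. We have
$$t_n/\tau_n\to r_0,\qquad \kappa_n:=x_1-t_n\to\kappa:=r_0|y'(r_0)|>0 .$$
The Bayes decision for $\theta=te_1$ is 1 exactly when $t$ lies between the two roots of this last equation.

*Step 1: Agreement with the Bayes rule along $e_1$.* Let $U'$ be a copy of $U$, conditionally independent of everything else given the labels. Let $h'_\theta$ be the rule that uses $U'$ in place of $U$.

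Fix a rational $t\ne0$, and take either $\theta=te_1$ or $\theta=\tau_nte_1$. In both cases $|e^{\ell_\theta(x)-\tau_n}-1|/|\tau_n|$ has a positive lower limit for almost every $x$. Also $\mathcal E_n/|\tau_n|=O(\varepsilon^2/\tau_n^2)\to0$. By (1), $P\{h_\theta(x)\ne g^*_\theta(x)\}\to0$. After a diagonal extraction, almost surely,
$$h_\theta(x)=h'_\theta(x)=g^*_\theta(x)\quad\text{eventually, for each of these choices of }\theta.\tag{4}$$
On our event these decisions vary with $\theta$, so $\mathcal A$ occurs eventually.

*Step 2: $k_n\tau_n^2\to\infty$.* Given a small $\delta>0$, choose fixed rational multiples $t^{(1)},t^{(2)}$ of $\tau_n$ such that $t^{(1)}<t_n<t^{(2)}$ eventually and $t^{(2)}-t^{(1)}\le\delta|\tau_n|$. Choose also a rational $t^{(3)}\in(t_+,t_++1)$. The Bayes decisions at these three points are eventually $0,1,0$.

Put $\psi(t)=\log\mu_{te_1}(w)$. The function $\psi(t)+t^2/2$ is convex, so (4) yields
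$$\log U'\le\psi(t^{(2)})\le\max\{\psi(t^{(1)}),\psi(t^{(3)})\}+\tfrac12(t^{(2)}-t^{(1)})(t^{(3)}-t^{(2)})\le\log U+C\delta|\tau_n| .$$
Hence $\limsup|\tau_n|^{-1}\log(U'/U)\le0$ on our event. This holds almost surely, because $U$ and $U'$ are independent of $x$.

Suppose that $k_n\tau_n^2$ were bounded along a subsequence. Then $k_n=o(n)$. By Lemma 1(c), with probability tending to one, the law of $|\tau_n|^{-1}\log(U'/U)$ given the labels would be symmetric with uniformly bounded density. This is a contradiction.

Thus $k_n\tau_n^2\to\infty$. By Lemma 1(a,b), after a further extraction, almost surely on our event,
$$T_n:=\log(U/W)=\tau_n(1+o(1))\qquad\text{and}\qquad W\ge1/n\ \text{ eventually}.\tag{5}$$

*Step 3: The neighborhood concentrates in the first coordinate.* Fix an outcome satisfying (4) and (5), and consider the cumulant generating function
$$F_n(t)=\log\Big\{W^{-1}\int e^{t(z_1-x_1)}w(z)\,d\mu_0(z)\Big\}.$$
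We claim that $F_n\to0$ locally uniformly. Observe that
$$h_{te_1}(x)=1\iff F_n(t)+tx_1-t^2/2-T_n\ge0.\tag{6}$$
Put $Q(t)=(t-t_-)(t-t_+)/2$. For rational $t\neq0$, (4) gives $\limsup F_n(t)\le Q(t)$ outside $[t_-,t_+]$, and $\liminf F_n(t)\ge Q(t)$ in $(t_-,t_+)$.

The first inequality bounds all exponential moments. So every subsequence has a further one along which $F_n$ converges to an everywhere finite cumulant generating function $F$. By convexity, $F_n\to F$ and $F_n'\to F'$ locally uniformly. The two inequalities and continuity give
$$F(t_-)=F(t_+)=0=F(0).$$

If $\tau_*\ne0$, these are three distinct zeros. If $\tau_*=0$, put $t=\tau_nr$ in the expression in (6) and divide by $\tau_n$. The limit is $r(F'(0)+x_1)-1$, while the corresponding limit for the Bayes rule is $rx_1-1$. By (4), these cannot have strictly opposite signs at any rational $r\ne0$. Since $x_1>0$, it follows that $F'(0)=0$.

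In either case $F$ is not strictly convex. It therefore belongs to a point mass and is linear. As $F(t_+)=0$ and $t_+\neq0$, we get $F\equiv0$, proving the claim.

Let $\nu_n$ be the probability measure proportional to $w\,d\mu_{t_ne_1}$. Under $\nu_n$, the cumulant generating function of $z_1-x_1$ is $F_n(t_n+\cdot)-F_n(t_n)$, which tends to 0. Therefore
$$\int z_1\,d\nu_n\to x_1,\qquad\int e^{B|z_1|}d\nu_n=O(1)\ \text{ for every }B,\qquad\mu_{t_ne_1}(w)=We^{\tau_n+F_n(t_n)}\ge c/n.\tag{7}$$

*Step 4: A random perturbation of the trend.* Fix $\alpha\in(0,1/2)$ and set
$$J=\{j:\alpha\le\varepsilon a_j<1\},\qquad\delta_j=1-\varepsilon a_j,\qquad\lambda=R^2\Big/\sum_{J}\delta_j(1-\delta_j).$$
Let $\zeta_j=\pm\{\lambda\delta_j/(1-\delta_j)\}^{1/2}$ for $j\in J$, with independent fair signs, and $\zeta_j=0$ otherwise. Then $te_1+\varepsilon\zeta\in\Theta$ for every $t$. Moreover, $1\notin J$, $|J|\asymp L$ and $\max_j\zeta_j^2=O(1/L)$.

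After another extraction we may assume that, almost surely, $\sum_Jx_j^2=O(L)$ and $\sum_J\delta_j(x_j^2-1)=o(L)$. Keep the outcome fixed. In this step $E_\zeta$, $O_P$ and $o_P$ refer to the signs alone.

Let $b=(\int z_j\,d\nu_n)_{j\in J}$ and $S_n=\langle\zeta,x-b\rangle$. By (7) and Lemma 2(a), $|b|^2\le2L+O(1)$. Hence $\langle\zeta,x\rangle$ and $S_n$ have bounded second and fourth moments. The identity
$$\frac{\delta_j}{1-\delta_j}(x_j-b_j)^2=\delta_j x_j^2-b_j^2+\frac{(b_j-\delta_jx_j)^2}{1-\delta_j},$$
together with (3), gives
$$E_\zeta S_n^2\ge\lambda\Big(\sum_J\delta_j-2L-o(L)\Big)\ge R^2(1-C\alpha^{1/s})-o(1),\tag{8}$$
where $C$ does not depend on $\alpha$.

Fix $M>0$. For $|u|\le M$, consider
$$t=t_n+\varepsilon\,\frac{u-\langle\zeta,x\rangle}{\kappa_n},\qquad\theta=te_1+\varepsilon\zeta .$$
Since $\varepsilon/\tau_n\to0$, all these $t$ belong to $\tau_nI$ with probability tending to one. The following estimates are uniform in $u$. First,
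$$\ell_\theta(x)-\tau_n=\varepsilon u+O_P(\varepsilon^2).$$
Next, put $V(z)=(u-\langle\zeta,x\rangle)(z_1-t_n)/\kappa_n+\langle\zeta,z\rangle$. By (7), Lemma 2(b) and the Cauchy–Schwarz inequality, $\int e^{|V|}d\nu_n=O_P(1)$. As $|e^{\varepsilon V}-1-\varepsilon V|\le\varepsilon^2e^{|V|}$, we obtain
$$\log\frac{\mu_\theta(w)}{\mu_{t_ne_1}(w)}=\log\int e^{\varepsilon V}d\nu_n+O_P(\varepsilon^2)=\varepsilon\{u-S_n+o_P(1)\}.$$

Thus, up to $o_P(1)$, the Bayes rule switches from 0 to 1 at $u=0$, whereas $h_\theta$ does so at $u=S_n+B_n$. Here $B_n=\varepsilon^{-1}\log\{U/\mu_{t_ne_1}(w)\}$ depends on neither $u$ nor $\zeta$. Integrating between these two points, with $dt=\varepsilon\,du/\kappa_n$, we find
$$H_n:=\frac1{\varepsilon^2}E_\zeta\int_{\tau_nI}p_n|e^{\ell_\theta(x)-\tau_n}-1|\,\mathbb 1_{\{h_\theta(x)\ne g_\theta^*(x)\}}\,dt\ \ge\ \frac{p_*}{2\kappa}E_\zeta\min\{(S_n+B_n)^2,M^2\}-o(1).$$
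The variable $S_n$ is symmetric, and $(S_n+B_n)^2+(S_n-B_n)^2\ge2S_n^2$. So the last expectation is at least
$$E_\zeta\min\{S_n^2,M^2/2\}\ge E_\zeta S_n^2-2M^{-2}E_\zeta S_n^4 .$$
Letting $M\to\infty$ and using (8), we get $\liminf H_n\ge p_*R^2(1-C\alpha^{1/s})/(2\kappa)$.

*Step 5: Averaging.* The supremum over $\Theta$ is at least the average over $\zeta$ and over $t$ uniform in $\tau_nI$. Use (1), Fatou's lemma and the substitution $x_1=y(r)$, for which $|dx_1|/\kappa=dr/r$. This gives
$$\mathcal L\ge\frac{R^2(1-C\alpha^{1/s})}{2}\cdot\frac1{|I|}\int_I\frac{p_*\,\phi(y(r))}{r}\,dr .$$
Let $\alpha\to0$ and shrink $I$ to the maximizer in (2). The lower bound follows.

**b) The upper bound.** Fix $\beta>1$, and put
$$\alpha_n=(\varepsilon/|\tau|)^{1/2}\to0,\qquad d=\lfloor L/\log^2L\rfloor,\qquad\rho=L^{-s-1}.$$
The order we aim at is $\varepsilon^2/|\tau|=\varepsilon\alpha_n^2$, so events of probability $o(\varepsilon^2)$ are negligible.

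Let $\delta_j=1$ if $j\le d$ or $\varepsilon a_j\le\alpha_n$, and $\delta_j=(1-\beta\varepsilon a_j)_+$ otherwise. As in (3), $\Sigma:=\sum_{j>d}\delta_j^2\sim2\beta^{-1/s}L$. Partition $\mathbb R^d$ into cubes of side $\rho$. Put $D(x,x)=0$ and, for $z\ne x$,
$$D(x,z)=\begin{cases}\dfrac32-\dfrac1\pi\arctan\displaystyle\sum_{j>d}\delta_jx_jz_j&\text{if }x'\text{ and }z'\text{ lie in the same cube},\\[2mm] 2&\text{otherwise.}\end{cases}$$
This is a metric, because it is symmetric and takes values in $[1,2]$ off the diagonal. Take $k=2k_0-1$, where
$$k_0=\big\lceil n(\rho/\sqrt{2\pi e})^de^{-\Sigma/2}\big\rceil=n^{1-\beta^{-1/s}+o(1)}.$$

All the estimates below are uniform in $\theta\in\Theta$. Write $\Delta=|\theta|$, $\tilde\theta=(\delta_j\theta_j)$, $\ell=\ell_\theta$ and $\tilde\ell(x)=\langle\tilde\theta,x\rangle-\Delta^2/2$. The definition of $\Theta$ gives
$$|\theta''|=O(\varepsilon\log^{2s}L),\qquad|\theta-\tilde\theta|\le\beta R\varepsilon,\qquad0\le\langle\theta-\tilde\theta,\theta\rangle\le\frac{\beta R^2\varepsilon^2}{\alpha_n}=\beta R^2\alpha_n\varepsilon|\tau|.\tag{9}$$

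*Step 1: The vote follows $\tilde\ell$.* Let the test curve $x$ come from class $i\in\{0,1\}$, and put $\hat x=(\delta_jx_j)_{j>d}$. By normal and chi-square tail bounds, outside an event of probability $O(e^{-c\log^2L})=o(\varepsilon^2)$,
$$\big||x'-i\theta'|^2-d\big|\le L^{2/3},\qquad\big||\hat x|^2-\Sigma\big|\le L^{2/3},\qquad|\langle\theta'',\hat x\rangle|\le|\theta''|\log L .$$
Let $\mathcal Q$ be the set of curves $z$ such that $z'$ lies in the cube of $x'$. Up to a null set, $\mathcal Q\cap\{z:\langle\hat x,z''\rangle\ge r|\hat x|\}$ is a $D$-ball centered at $x$. The expected numbers of training curves of each class in it are
$$N_0(r)=np\,\mu_0(\mathcal Q)\,\bar\Phi(r),\qquad N_1(r)=nq\,\mu_\theta(\mathcal Q)\,\bar\Phi\big(r-\langle\theta'',\hat x\rangle/|\hat x|\big).$$

Define $r_\pm$ by $N_i(r_\pm)=k_0e^{\pm\varepsilon^2}$. Since $\log\mu_{i\theta}(\mathcal Q)=d\log(\rho/\sqrt{2\pi e})+O(L^{2/3})$, the normal tail in this equation must equal $\exp\{-\Sigma/2+O(L^{2/3})\}$. So $r_\pm$ exist, and $r_\pm=|\hat x|(1+O(L^{-1/3}))$. Using $\phi(r)/\bar\Phi(r)=r+O(1/r)$, we obtain at both values
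$$\log\frac{N_1}{N_0}=-\tau+\langle\theta',x'\rangle-\tfrac12|\theta'|^2+O(\Delta\rho\sqrt d)+\langle\theta'',\hat x\rangle\big(1+O(L^{-1/3})\big)=\tilde\ell(x)-\tau+o(\omega),$$
where $\omega=\varepsilon L^{-1/4}(1+\Delta)$.

Suppose that $\tilde\ell(x)-\tau>\omega$. Since $\varepsilon^2=o(\omega)$, one of the two balls has $N_1\ge k_0e^{\varepsilon^2}$ and $N_0\le k_0e^{-\varepsilon^2}$. By Chebyshev's inequality, except with probability $O(k_0^{-1}\varepsilon^{-4})=o(\varepsilon^2)$, it contains at least $k_0$ curves of class 1 and fewer than $k_0$ of class 0. Then $g_n(x)=1$. The case $\tilde\ell(x)-\tau<-\omega$ is symmetric. Therefore
$$\mathcal E_n\le E\big[|2\eta(X)-1|\,\mathbb 1_{\mathcal B}(X)\big]+o(\varepsilon^2),\qquad\mathcal B=\{\ell>\tau,\ \tilde\ell\le\tau+\omega\}\cup\{\ell\le\tau,\ \tilde\ell\ge\tau-\omega\}.$$

*Step 2: Very large and very small trends.* In each class, $\ell$ and $\tilde\ell$ are normal with variances at most $\Delta^2$. If $\Delta>\log L$, both have mean $(i-1/2)\Delta^2+o(1)$ in class $i$. Hence $P\{X\in\mathcal B\}=O(e^{-c\log^2L})$.

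If $\Delta^2\le\alpha_n^{1/2}\tau^2$, both have mean $o(|\tau|)$, while $\mathcal B$ requires one of them to exceed $|\tau|/2$ in absolute value. So $P\{X\in\mathcal B\}\le C\exp(-c\alpha_n^{-1/2})$. On $\mathcal B$ we have $|2\eta-1|\le|\ell-\tilde\ell|+\omega$. By (9) and the Cauchy–Schwarz inequality, the expectation is at most $C\varepsilon\exp(-c\alpha_n^{-1/2})=o(\varepsilon\alpha_n^2)$.

*Step 3: The remaining trends.* Write
$$\ell-\tilde\ell=\chi\langle\theta,x\rangle+Z,\qquad\chi=\langle\theta-\tilde\theta,\theta\rangle/\Delta^2 .$$
In both classes, $Z$ is centered normal, is independent of $\ell$, and has variance at most $\beta^2R^2\varepsilon^2$. In the remaining range of $\Delta$, (9) gives $\chi=o(1)$ and $\chi(|\tau|+\Delta^2)+\omega=o(\varepsilon)$.

With $u=\ell-\tau$, we have $\tilde\ell-\tau=(1-\chi)u-Z-\chi(\tau+\Delta^2/2)$. So, on $\mathcal B$, the number $(1-\chi)u$ lies within $o(\varepsilon)$ of the segment joining $0$ and $Z$. The part of $\mathcal B$ where $|Z|>\varepsilon/\alpha_n$ thus contributes $O(\varepsilon e^{-c/\alpha_n^2})$, which is negligible.

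On the rest of $\mathcal B$ we have $u=o(|\tau|)$. The $\mu_0$-density of $\ell$ at a point $\tau'\neq0$ is
$$\frac1\Delta\phi\Big(\frac{\tau'}\Delta+\frac\Delta2\Big)\le\frac1{|\tau'|}\max_{r>0}\frac1r\phi\Big(\frac1r+\frac{\tau'r}2\Big).$$
By (2), at $\tau'=\tau+u$ this is at most $(1+o(1))K(p)/(p|\tau|)$. Integrating $p|e^u-1|$ first over $u$ and then over $Z$, as in (1), gives
$$\mathcal E_n\le(1+o(1))\frac{K(p)}{|\tau|}\cdot\frac{\beta^2R^2\varepsilon^2}2 .$$
Since $\beta>1$ is arbitrary, the theorem is proved. $\Box$

### *2.3 Equal and nearly equal prior probabilities*

The remaining values of $p$ are described by an effective sample size $N$ and its associated rate:
$$N=\begin{cases}n&\text{if }n\tau^2\le1,\\ \tau^{-2}\log(en\tau^2)&\text{otherwise,}\end{cases}\qquad\qquad\sigma_n=N^{-s/(2s+1)}.$$

**Theorem 2:** *Assume that $|\tau|\le C_0(\log n)^{-s}$. The following statements hold for large $n$, with constants depending only on $C_0$ and $\Theta$.*

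**a)** *$\mathcal R_n(p)\ge c\,\sigma_n$.*

**b)** *Let $d=\lceil AN^{1/(2s+1)}\rceil$ for a suitable constant $A$. Take $D(x,z)=|x'-z'|$ and $k=\lceil\frac18\min(n,\tau^{-2})\rceil$. Then, for all $\theta\in\Theta$,*
$$\mathcal E_n(D,k,\theta)\le C\min\Big\{\sigma_n,\ \frac{\sigma_n^2}{\min(1,|\theta|)}\Big\}.$$

**Proof:** The quantity $N$ is nonincreasing in $|\tau|$, and $k\log(en/k)$ increases on $[1,n]$. These facts give the first two inequalities in
$$N^{1/(2s+1)}\ge cL,\qquad\log(en/k)\le N\max(\tau^2,1/k)\quad(1\le k\le n),\qquad|\tau|\le C\sigma_n.\tag{10}$$
The third follows from the first and $N\tau^2\le2L$.

**a)** Fix $D$ and $k$, and put $\varsigma=\max(|\tau|,k^{-1/2})$. There is an absolute $\delta\in(0,1/4)$ such that, for each $x$, with probability at least $1/2$ either $\mathcal A$ fails or
$$W\ge\delta k/n\quad\text{and}\quad|U/W-1|>\delta\varsigma.\tag{11}$$
Indeed, by Lemma 1(a,b) it suffices to make $P\{|\tau+V_k|\le2\delta\varsigma\}$ small. Tightness does this when $|\tau|\sqrt k$ exceeds a large constant. Otherwise the density bound does it for small $\delta$.

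For a constant $A\geq1$ to be chosen, let
$$d=\lceil AN^{1/(2s+1)}\rceil,\qquad\Delta=R/a_d,\qquad M=1+|\tau|/\Delta,\qquad\Lambda=\log\{n/(\delta k)\}.$$
Take $\theta=\Delta\zeta\in\Theta$, where $\zeta_j=\pm d^{-1/2}$ with independent fair signs for $j\le d$, and $\zeta_j=0$ otherwise. By (10), with $C$ independent of $A$,
$$\frac\Lambda d\le\frac CA,\qquad\frac{\Delta^2\Lambda}d\le\frac{C\varsigma^2}{A^{2s+1}},\qquad\text{and hence}\qquad\frac{M^2\Delta^2\Lambda}d\le\frac{C\varsigma^2}A.\tag{12}$$

Suppose that (11) holds, and let $b$ be the mean of $z'$ under $w\,d\mu_0/W$. Expanding the exponential as in Theorem 1 and using Lemma 2,
$$|b|^2\le2\Lambda,\qquad E_\zeta\big|\mu_\theta(w)/W-1-\Delta\langle\zeta,b\rangle\big|\le C\Delta^2 .$$
Here $\Delta^2/\varsigma\le C\Delta\sqrt d\to0$, because $s>1/2$. The inequalities of Hoeffding and Markov, with (11) and (12), now give
$$P_\zeta\{h_\theta(x)\ne h_0(x)\}\le2e^{-cAM^2}+o(1).$$
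This bound is trivial when $\mathcal A$ fails. Choose $A$ so that $2e^{-cAM^2}\le\bar\Phi(M)/2$ for all $M\ge1$.

For $\mu_0$-almost every $x$, the law of $\langle\zeta,x\rangle$ tends to $N(0,1)$, by Lindeberg's theorem. If $\langle\zeta,x\rangle\ge M$, then $\ell_\theta(x)-\tau\ge\Delta/2$. If $\langle\zeta,x\rangle\le-M$, then $\ell_\theta(x)-\tau\le-\Delta$. The decision $h_0(x)$ does not depend on $\zeta$, so it is wrong on one of these two events.

Thus, with $\zeta$-probability at least $\bar\Phi(M)/2-o(1)$, we have both $h_\theta(x)\ne g^*_\theta(x)$ and $|\ell_\theta(x)-\tau|\ge\Delta/2$. Finally, $\Delta\asymp\sigma_n$, and $M$ is bounded by (10). Averaging (1) over $\zeta$ proves (a).

**b)** Now put $\Lambda=\log(n/k)$, so that $2\le\Lambda\le L$ and $k\Lambda\asymp N$. By (10) we can choose $A$ with $d\ge1600\Lambda$. Then
$$d/(k\Lambda)\asymp\sigma_n^2,\qquad|\tau|\sqrt k\le1,\qquad e^{-ck}+e^{-cd}=O(\sigma_n^2).$$

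For a test curve $x$, let $\rho_0=|x'|$ and $\rho_1=|x'-\theta'|$, and let $\rho$ and $\bar\rho$ be the smaller and the larger of the two. The log-likelihood ratio of $x'$ is $\ell'=(\rho_0^2-\rho_1^2)/2$. Let $r$ be the distance to the $(k+1)$-th neighbor.

Given $r$, define $G(t)=P\{|Z+te_1|\le r\}$, where $Z\sim N(0,I_d)$. This function is even. It is also log-concave, since marginals of log-concave functions are log-concave (Prékopa 1973). So it decreases on $[0,\infty)$. Given $x$ and $r$, the number of neighbors with label 1 is binomial, with $k$ trials and log-odds
$$\log\{G(\rho_1)/G(\rho_0)\}-\tau .$$

Each $\rho_i^2$ is stochastically at least $\chi^2_d$, and the one for the class of $x$ is exactly $\chi_d^2$. By chi-square and binomial tail bounds, outside an event of probability $O(e^{-cd}+e^{-ck})$,
$$d/2\le\rho^2\le2d,\qquad k/(2n)\le pG(\rho_0)+qG(\rho_1)\le2k/n .$$
Since $p,q\geq2/5$ for large $n$, it follows that $k/(2n)\le G(\rho)\le5k/n$.

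The variable $T=|Z+\rho e_1|^2$ satisfies $\log Ee^{-t(T-d-\rho^2)}\le t^2(d+2\rho^2)$ for $t\geq0$. Chernoff's bound and $G(\rho)\ge e^{-2\Lambda}$ therefore give $r^2\ge d+\rho^2-\sqrt{40d\Lambda}$.

Define $\rho_*\ge0$ by $\rho_*^2=\rho^2-20\sqrt{d\Lambda}$. The variance of $|Z+\rho_*e_1|^2$ is at most $10d$, so Chebyshev's inequality gives $G(\rho_*)\ge0.9$. Consequently,
$$\log\{G(\rho_*)/G(\rho)\}\ge\Lambda/8,\qquad\rho-\rho_*\le20\sqrt{2\Lambda}.$$
By the concavity of $\log G$,
$$\log\frac{G(\rho)}{G(\bar\rho)}\ge c\sqrt\Lambda\,(\bar\rho-\rho)\ge c\min\{1,|\ell'|\sqrt{\Lambda/d}\}.$$

By Hoeffding's inequality, the conditional probability that $g_n(x)\ne\mathbb 1_{\{\ell'>0\}}$ is at most $C\exp\{-c\min(k,\ell'^2/\sigma_n^2)\}$. Since $|\tau|\le C\sigma_n$, the same statement holds with $u=\ell'-\tau$ in place of $\ell'$. When $\theta'\neq0$, the density of $u$ is at most $1/|\theta'|$. So the error of $g_n$ exceeds the Bayes error based on $X'$ by at most
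$$C\,E\big[|u|e^{-cu^2/\sigma_n^2}\big]+C\sigma_n^2\le C\min\{\sigma_n,\sigma_n^2/|\theta'|\}+C\sigma_n^2 .$$

The Bayes error $\inf_t\{p\bar\Phi(t)+q\bar\Phi(|\theta|-t)\}$ is 1-Lipschitz in $|\theta|$. Hence truncation costs at most $|\theta|-|\theta'|\le\min\{|\theta''|,|\theta''|^2/|\theta|\}$, where $|\theta''|\le C\sigma_n$. Either $|\theta'|\ge|\theta|/2$ or $|\theta|\le C\sigma_n$, and in both cases (b) follows. $\Box$

**Corollary:** *Uniformly for $p$ in a compact subset of $(0,1)$, as $n\to\infty$,*
$$\mathcal R_n(p)\asymp\begin{cases}n^{-s/(2s+1)}&\text{if }|\tau|\le n^{-1/2},\\[1mm]\big\{\tau^2/\log(en\tau^2)\big\}^{s/(2s+1)}&\text{if }n^{-1/2}\le|\tau|\le(\log n)^{-s},\\[1mm]|\tau|^{-1}(\log n)^{-2s}&\text{if }|\tau|\ge(\log n)^{-s}.\end{cases}$$

**Proof:** Every sequence $p_n$ has a subsequence along which $|\tau|L^s$ tends to infinity or is bounded. Apply Theorem 1 or Theorem 2 accordingly. The last two expressions have the same order when $|\tau|\asymp L^{-s}$. $\Box$

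**Remark 1 (Application to triangular covariance functions).** Let $\xi$ have covariance $u(\min(t,t'))\,v(\max(t,t'))$, as in Theorem 2(b) of Baíllo and Cuevas (2008). Thus $u,v\in C^2[0,1]$, $u(0)\ge0$, and both $v$ and $\varrho=(u/v)'$ are positive. For a trend $m$, put $f_m=(m/v)'/\varrho$. Since $\xi/v$ is a Brownian motion run with the clock $u/v$, the squared Cameron–Martin norm of $m$ is
$$\frac{m(0)^2}{u(0)v(0)}+\int_0^1 f_m^2\,\varrho .$$
If $u(0)=0$, the first term is omitted and $m(0)=0$ is required.

Consider the trends with $\int(f_m')^2\le R^2$. Expand $f_m$ in the eigenfunctions of $-f''=\lambda\varrho f$, $f'(0)=f'(1)=0$, and add the unrestricted direction $v$ if $u(0)>0$. The first eigenvalue is 0, and $\sqrt{\lambda_j}\sim\pi j/\int\sqrt\varrho$ (Courant and Hilbert 1953, Ch. VI). So this class has the form $\Theta$ with $s=1$. For fixed $p\ne1/2$,
$$\mathcal R_n(p)\sim\frac{K(p)\,R^2\,\big(\int_0^1\sqrt\varrho\,\big)^2}{72\,\pi^2\,|\tau|\,(\log n)^2},\qquad\text{whereas}\qquad\mathcal R_n(1/2)\asymp n^{-1/3}.$$
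The lower bounds use only finite combinations of the basis functions, which are of class $C^2$. They therefore hold within the family for which Baíllo and Cuevas proved consistency. Brownian motion has $\varrho\equiv1$, which gives the example of Section 1.2. Ornstein–Uhlenbeck processes are covered as well.

**Remark 2 (On smoothing).** Any fixed smoothing, discretization or projection of the curves, followed by any distance, defines a dissimilarity. The lower bounds apply to all such procedures, even when they are tuned with knowledge of $n$, $p$, $\Theta$ and the covariance. The metrics in Theorem 1 serve only to rank the curves, and we do not claim that a norm attains the optimal constant.

**Remark 3 (On data-driven choices).** The results concern the majority vote with $D$ and $k$ chosen in advance. They do not cover cross-validation, a distance learned from the sample, or a modified voting threshold.

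## 3. Some comparisons

*Fisher's rule.* Let $\hat\theta$ be the sample mean of the first $d\asymp n^{1/(2s+1)}$ coordinates in class 1, with $\hat\theta=0$ if that class is empty. By (1), the excess risk of $\mathbb 1_{\{\ell_{\hat\theta}>\tau\}}$ is at most
$$E\int|e^{\ell_{\hat\theta}}-e^{\ell_\theta}|\,d\mu_0\le E\min\{2,|\hat\theta-\theta|\}=O(n^{-s/(2s+1)}),$$
uniformly over $\Theta$ and over $p$ in compact subsets of $(0,1)$. By the Corollary, some $k$-NN rule attains this rate if and only if $|p-1/2|=O(n^{-1/2})$.

*The minimax rate for equal priors.* Gadat et al. (2020, Th. 2) consider $p=1/2$ and two unknown trends in a Sobolev ellipsoid, at distance at least $\Delta$. They show that every classifier has worst-case excess risk at least of order
$$\min\{n^{-s/(2s+1)},\ n^{-2s/(2s+1)}/\Delta\}.$$
Their plug-in rule attains this up to logarithmic factors. The rule of Theorem 2(b) is translation invariant, so it applies to their model. For $s>1/2$ it attains their bound with no logarithmic factor. Their negative result for $k$-NN is thus due to the particular choice of $k$. For $p\neq1/2$, Theorem 1 shows that the same logarithmic order cannot be avoided by any fixed choice of $k$ and $D$.

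*The role of $k$-NN as a benchmark.* The simulations of Baíllo and Cuevas (2008) use groups of equal size. In the model studied here, $p=1/2$ is the only fixed prior for which a choice of distance can give $k$-NN a polynomial worst-case rate. Our results are asymptotic, but they give a reason to include unequal groups in such comparisons.
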